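# Optimal Worst-Case Error for Private Range Queries with Non-Gaussian Input Perturbation

Claude

*Autonomous unpublished manuscript*

## Abstract

We characterize the expected worst-case error of differentially private range queries up to a factor $1+o(1)$ whenever $\delta$ is polynomially small or zero. For $n$ cells and $\delta=\varepsilon n^{-\theta}$, the least error of any mechanism is $(c(\theta)+o(1))\ln^2 n/\varepsilon$, where $c(\theta)$ is given by a variational formula. A non-Gaussian form of Cascade Sampling comes arbitrarily close to this constant. It is unbiased, consistent and transparent, runs in linear time, and has equal variance at all nodes of the binary hierarchy. Every Gaussian mechanism has constant at least $\frac4\pi\sqrt\theta$, whereas $c(\theta)<\frac4\pi\sqrt{\min\{\theta,1\}}$. For $\theta\ge1$ the optimum is attained with pure privacy.

## 1 Introduction

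This paper concerns the private release of all range sums of a histogram. Official data products, such as the tabulations of the U.S. Census [1], ask more of a release than accuracy. Dharangutte, Gao, Gong and Wang [8] singled out the following requirements.

**Consistency.** All answers should be the exact range sums of one perturbed histogram.

**Utility control.** Large and small regions of a hierarchy should meet the same accuracy target.

They also asked for **unbiasedness**, for **statistical transparency** (a publicly specified noise distribution), and for **efficient implementation**. Their Cascade Sampling algorithm meets all five requirements with correlated Gaussian input noise. Its expected worst-case error is $O(\varepsilon^{-1}\log^{3/2}n\sqrt{\log(2/\delta)})$, and they asked whether this can be improved.

The order of magnitude was settled in 2026 by Bairaktari, Dahl and Larsen [4] and by Harrison and Leeman [13]. Their lower bounds hold up to unspecified constant factors. They do not say whether a leading constant exists, whether Gaussian noise attains it, or whether the five requirements cost any accuracy. We answer these questions for polynomially small $\delta$, which includes the usual recommendation $\delta\ll1/n$, and for $\delta=0$. Write $\delta=\varepsilon n^{-\theta}$.

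1. The least expected worst-case error over all private mechanisms is $(c(\theta)+o(1))\ln^2n/\varepsilon$.
2. A cascade meeting all five requirements comes arbitrarily close to $c(\theta)$.
3. No Gaussian mechanism is optimal, for any covariance and any $\theta>0$.
4. For $\theta\ge1$, a positive $\delta$ brings no benefit even in the leading constant. A purely private cascade has constant below $4/\pi$.

The main step is an extraction argument. From an arbitrary mechanism on a large domain, it produces a fixed list of noise distributions that can be cascaded indefinitely with almost no loss. The argument is existential, and we do not obtain a closed form for $c(\theta)$.

## 2 Problem Formulation

The database is a histogram $x\in\{0,1,2,\dots\}^n$, and $x,x'$ are neighbors if $\|x-x'\|_1\le1$. The workload $W$ has one row for each interval of $\{1,\dots,n\}$. A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if
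$$\mathbb P[\mathcal M(x)\in B]\le e^\varepsilon\,\mathbb P[\mathcal M(x')\in B]+\delta$$
for all neighbors and all events $B$. Our lower bound assumes nothing else. In particular, $\mathcal M$ may be biased or inconsistent, and its noise may depend on the data.

### 2.1 Definitions

**Definition 2.1 (Expected worst-case error).** Let $\mathsf{err}_\infty(\mathcal M)=\sup_x\mathbb E\|\mathcal M(x)-Wx\|_\infty$. Its infimum over $(\varepsilon,\delta)$-DP mechanisms is $\mathsf{OPT}(n,\varepsilon,\delta)$.

**Definition 2.2 (Exponent).** A sequence of parameters with $n\to\infty$ and $\varepsilon\in(0,1]$ has *exponent* $\theta\in(0,\infty]$ if $\ln(\varepsilon/\delta)/\ln n\to\theta$. Pure privacy has exponent $\infty$.

An *input perturbation* outputs $W(x+\xi)$, where $\xi$ has a public law that does not depend on $x$. It is consistent and transparent, and it is unbiased if $\mathbb E\xi=0$.

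For a vector $y$, let $\operatorname{osc}(y)$ be the difference between the largest and smallest of the partial sums $0,y_1,y_1+y_2,\dots$, and let $\operatorname{mid}(y)$ be the average of these two extremes. Then $\|W\xi\|_\infty=\operatorname{osc}(\xi)$.

## 3 Non-Gaussian input perturbation mechanism

We describe the noise, then the sampler, and then its privacy and utility. All proofs are in Appendix A.

### 3.1 Splitting laws

The cascade of [8] divides a node's noise between two children. Ours divides it among $K$ children.

Let $H_K=\{y\in\mathbb R^K:\sum_jy_j=0\}$ and $\mathbf u=(1/K,\dots,1/K)$. On $H_K$, let $\partial_j$ be the derivative along $e_j-\mathbf u$, which is the $j$th coordinate of the gradient. Let $\mathcal Q_t$ be the set of probability vectors in $\mathbb R^K$ with entries at most $K^{t-1}$. Put $\kappa=\ln^{3/2}K$.

Fix an integer $m$. A *profile* is a family of positive numbers $s^\sigma(t)$, indexed by $\sigma\in\{1,-1\}$ and $t\in\{1/m,2/m,\dots,1\}$.

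**Definition 3.1.** A *splitting law* with radius $r$ and profile $s$ is a probability density $e^{-\Phi}$ on $H_K$ with the following properties. It is invariant under cyclic shifts and reversal of the coordinates. The function $\Phi$ is $C^2$ with bounded Hessian. For all $y,\sigma,t$ and $q\in\mathcal Q_t$, and for $Y\sim e^{-\Phi}$,
$$\sigma\langle q,\nabla\Phi(y)\rangle\le s^\sigma(t),\qquad \mathbb E\,e^{\kappa(\operatorname{osc}(Y)-r)}\le K^2/2.\tag{1}$$

The radius controls the error. The number $s^\sigma(t)$ bounds the average rate of privacy loss over the most exposed $K^{-t}$ fraction of the children.

**Definition 3.2.** A *design* is a list of $m$ splitting laws, with radii $r_l$ and profiles $s_l$, where $K$ is a power of two. Its radius is $\bar r=\sum_lr_l$. For $4/m\le\theta\le1$, its *cost* is
$$v=\max\Big\{\sum_{l=1}^m s_l^\sigma(t_l)\;:\;\sigma=\pm1,\ \sum_lt_l\le m\theta-1\Big\}.\tag{2}$$

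The optimal constant is defined without reference to trees.

**Definition 3.3.** For $\theta\in(0,1]$, let $c(\theta)$ be the infimum of all $c>0$ with the following property. Along some sequence $N\to\infty$ there are nonnegative $C^1$ functions $f$ on $\mathbb R^N$ with
$$\int f\le1,\qquad\int_{\operatorname{osc}\le1}f\ge N^{-o(1)},\qquad\sum_{i=1}^N\int\big(|\partial_if|-c\ln^2N\cdot f\big)_+\le N^{1-\theta+o(1)}.\tag{3}$$
For $\theta\in(1,\infty]$, put $c(\theta)=c(1)$.

**Theorem 3.4.** Let $\theta\in(0,1]$, $c>c(\theta)$ and $m\ge4/\theta$. There is a sequence of designs with $K\to\infty$, radius at most $1+o(1)$, and cost at most $(c+o(1))(m\ln K)^2$.

### 3.2 The sampling algorithm

Fix a design and let $k=\lceil\ln n/(m\ln K)\rceil$. The cells are the first $n$ leaves of a complete $K$-ary tree of depth $km$. Successive levels use the $m$ splitting laws in cyclic order.

> **Algorithm 1 (Non-Gaussian Cascade Sampling, with scale $b$).**
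>
> 1. Draw the root noise $X_\varnothing$ from the Laplace law of scale $b$.
> 2. Visit the internal nodes $\star$ from the top down. Independently draw $Y$ from the level's splitting law and $T$ from the Laplace law of scale $1/(4\kappa)$. Put $P_0=P_K=0$ and
> $$P_j=Y_1+\dots+Y_j-\operatorname{mid}(Y)-T\qquad(0<j<K).$$
> Give child $j$ the noise $X_{\star j}=X_\star/K+b(P_j-P_{j-1})$.
> 3. Add to the leaves the independent Gaussian correction of Proposition 3.5.
> 4. Let $\xi$ be the noise on the first $n$ leaves, and output $W(x+\xi)$.

Subtracting a noisy midrange centers the partial sums, so that each level contributes only about half its radius to a prefix error. Through Lemma 3.7, implied constants depend on the design.

**Proposition 3.5.** The correction can be chosen so that all dyadic intervals have the same noise variance, which is $O(b^2)$. The mechanism is unbiased, consistent and transparent. It uses $O(n)$ arithmetic operations and draws from fixed distributions of bounded dimension.

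### 3.3 Privacy property

**Theorem 3.6.** Take a design of cost $v$ at $\theta\le1$, with $K$ sufficiently large in terms of $m$. Set
$$b=\frac k\varepsilon\Big[\Big(1+\frac5{m\theta-3}\Big)v+4m\kappa+1\Big].\tag{4}$$
For all large $n$ and all $\varepsilon\in(0,1]$, Algorithm 1 is $(\varepsilon,O(\varepsilon n^{-\theta-1/m}))$-DP. If $\theta=1$, it is $(\varepsilon,0)$-DP.

### 3.4 Utility analysis

**Lemma 3.7.** Under Algorithm 1, every range has error variance $O(kb^2)$, and
$$\mathsf{err}_\infty\le2\,\mathbb E\max_u|\xi_1+\dots+\xi_u|\le bk\Big(\bar r+\frac{3m}{\sqrt{\ln K}}\Big)+O(b\sqrt{\ln n}).$$

The next bound holds for arbitrary mechanisms.

**Theorem 3.8.** Along any sequence of exponent $\theta$, $\mathsf{OPT}(n,\varepsilon,\delta)\ge(c(\theta)-o(1))\ln^2n/\varepsilon$. This remains true if all counts are at most $2\lceil\ln^2n/\varepsilon\rceil$.

Together, these statements give our main result.

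**Theorem 3.9.** Along any sequence of exponent $\theta\in(0,\infty]$,
$$\mathsf{OPT}(n,\varepsilon,\delta)=(c(\theta)+o(1))\frac{\ln^2n}\varepsilon,\qquad\text{and}\qquad0<c(\theta)<\frac4\pi\sqrt{\min\{\theta,1\}}.$$
For every $\eta>0$ there is a design for which Algorithm 1, for all large $n$, is $(\varepsilon,\delta)$-DP and has $\mathsf{err}_\infty\le(c(\theta)+\eta)\ln^2n/\varepsilon$. If $\theta\ge1$, it is $(\varepsilon,0)$-DP.

Gaussian noise cannot match this bound.

**Theorem 3.10.** Along any sequence of exponent $\theta<\infty$, every $(\varepsilon,\delta)$-DP mechanism of the form $Wx+\mathcal N(0,\Sigma)$ has $\mathsf{err}_\infty\ge(\frac4\pi\sqrt\theta-o(1))\ln^2n/\varepsilon$.

**Corollary 3.11.** For fixed $\varepsilon\in(0,1]$ and exponent $\theta$, the optimal expected maximum error of continual counting on $n$ bits is $(\frac12c(\theta)+o(1))\ln^2n/\varepsilon$.

**Comparison of bounds.** Theorem 3.10 covers the mechanism of [8] and every Gaussian matrix mechanism. The square-root factorization [10], with a union bound, attains its constant. Theorem 3.9 is strictly better for every $\theta$. At $\delta=\varepsilon n^{-2}$, for example, the best Gaussian constant exceeds $1.80$, while ours is below $1.274$ and holds with $\delta=0$.

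By Lemma 3.7, the worst-case expected error is $O(\ln^{3/2}n/\varepsilon)$ and the total squared error is $O(n^2\ln^3n/\varepsilon^2)$. For fixed $\theta$, these match the orders of the other two bounds in [8].

## 4 A brief review of related literature

Tree mechanisms for range and prefix sums go back to [7, 9, 14, 20]. Leading constants have mostly been studied for squared error, with Gaussian noise [10, 15] or Laplace noise [2, 3]. Lebeda, Pagh and Sejer [17] extend Cascade Sampling to arbitrary trees. They also show that on complete trees it minimizes the largest node variance among Gaussian factorizations.

The closest works are [4] and [13]. For fixed $\varepsilon$ and small $\delta$, the latter determines the order $\log^{3/2}n\sqrt{\min\{\log n,\log(1/\delta)\}}$. We take two ideas from these papers. The width of the error telescopes down a tree, and the midranges of subtrees that avoid the changed cell serve as probes. Locating that cell by a randomized descent goes back to [11]. Reducing to data-independent noise follows [5].

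Our splitting laws decay exponentially with a distance, as in the $K$-norm mechanism [12]. Lemma A.3 combines continuous max-flow duality [19], a volume-growth argument in the spirit of Brooks [6], and the Plünnecke–Petridis inequality [18]. The strict inequality in Theorem 3.9 comes from perturbing a Fourier factorization like that of [15]. Theorem 3.10 uses the multiscale second-moment method [16].

## 5 Discussion and Future Work

The five requirements of Section 1 cost nothing in leading-order worst-case error, while the restriction to Gaussian noise costs a constant factor. Our results are asymptotic. The branching factors produced by the proof are very large, and we do not propose these designs for deployment. Finding small explicit designs and evaluating $c(\theta)$ numerically are natural next steps. The range $\delta=\varepsilon n^{-o(1)}$ and multidimensional queries are not treated here.

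## Appendix A. Technical proofs

We use two known results. The first follows by scaling the Gaussian cascade of [8] and taking a marginal.

**Fact A.1 [8].** For $N\ge2$ and $a>0$, there is a centered Gaussian on $\mathbb R^N$ with $\mathbb E\operatorname{osc}\le a$ whose precision matrix has diagonal entries $O(\ln^3N/a^2)$.

**Fact A.2 [18].** Let $A,B$ be nonempty finite subsets of an abelian group with $|A+B|\le\alpha|A|$. Then some nonempty $X\subseteq A$ satisfies $|X+jB|\le\alpha^j|X|$ for every $j\ge1$, where $jB$ is the $j$-fold sumset.

### A.1 Proof of Theorem 3.4

We first show that each profile is either realized by a splitting law or refuted by a test. We then combine such tests across $m$ levels and apply them to the density in (3). The tests cannot be too strong, so good splitting laws must exist.

Take a large $N$ for which (3) holds, and put
$$L=\ln N,\qquad\zeta=L^{-1/8},\qquad\Delta=L^{7/4}.$$
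Let $K$ be the largest power of two not exceeding $N^{1/m}L^{-6m-42}$, so that $m\ln K\sim L$. Implied constants may depend on $m$ and $c$.

Abbreviate $a=(\sigma,t)$ and $s_a=s^\sigma(t)$. On $H_K$, let $D_j=\partial_j-\partial_K$ be the derivative along $e_j-e_K$, and let $\operatorname{Div}F=\sum_jD_jF_j$.

**Lemma A.3.** For every $r>0$ and every profile $s\ge\Delta$, at least one of the following holds.

(a) There is a splitting law with radius $r+2\zeta$ and profile $(1+\zeta)s$.

(b) There are $C^1$ maps $F^a:H_K\to\mathbb R^K$ with $F^a(y)\in\mu^a(y)\mathcal Q_t$, where $\mu^a\ge0$ and $\sum_a\mu^a=1$. They satisfy $\sum_j|D_jF^a_j|\le L^3$ everywhere, and
$$\sum_a\frac{\sigma\operatorname{Div}F^a(y)}{s_a}\ge1-O(\zeta)\qquad\text{whenever }\operatorname{osc}(y)\le r.\tag{5}$$

*Proof.* **A mollifier.** Take the Gaussian of Fact A.1 on $\mathbb R^K$ with $\mathbb E\operatorname{osc}\le\zeta/4$, and project it orthogonally onto $H_K$. Projection at most doubles $\operatorname{osc}$. The logarithmic gradient of the projected density is a conditional expectation of the projected original logarithmic gradient. The coordinates of the original one are Gaussian with variance $O(L^3/\zeta^2)$.

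Multiply the projected density by $(1-\operatorname{osc}/\zeta)_+$, whose mean is at least $1/2$, and normalize. The result is an even Lipschitz density $\rho$, supported in $\{\operatorname{osc}\le\zeta\}$, with
$$\int|\partial_j\rho|=O(L^{3/2}/\zeta)=O(\zeta\Delta),\qquad\int\max_j|\partial_j\rho|=O(L^2/\zeta).\tag{6}$$

**Duality.** Let $B\subset H_K$ be the convex hull of the vectors $\sigma(q-\mathbf u)/s_a$ with $q\in\mathcal Q_t$. It is permutation invariant, has $0$ in its interior, and lies in $\{\operatorname{osc}\le1/\Delta\}$. Let $h_B$ be its support function.

Consider all measurable families $(G^a)$ with $G^a(y)$ in the cone over $\mathcal Q_t$ and $\sum_{a,j}G_j^a(y)=1$. They form a convex, weak* compact subset of $L^\infty$. For a probability measure $\nu$ on $\{\operatorname{osc}\le r\}$ and $p=\nu*\rho$,
$$\int\sum_{a,j}\frac\sigma{s_a}\partial_j(G^a_j*\rho)\,d\nu=\int\sum_a\frac\sigma{s_a}\langle G^a,-\nabla p\rangle.$$
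The maximum of the right side over $(G^a)$ is $\int h_B(-\nabla p)$. By the minimax theorem, either some family makes the left integrand at least $1$ throughout $\{\operatorname{osc}\le r\}$, or some $\nu$ has $\int h_B(-\nabla p)<1$.

In the first case put $F^a=G^a*\rho$. Then $\operatorname{Div}F^a=\sum_j\partial_jF_j^a-\partial_K\mu^a$. By (6), $|\partial_K\mu^a|=O(\zeta\Delta)$ and $\sum_j|D_jF^a_j|\le L^3$. This gives (b).

**A slowly growing set.** In the second case let $p_\tau(y)=\max_{z\in\tau B}p(y-z)$. The function $p$ is Lipschitz with compact support, so $(p_\tau-p)/\tau\to h_B(-\nabla p)$ almost everywhere and boundedly. Hence $\int p_\tau<e^\tau\int p$ for some $\tau\in(0,1)$. Integrating over superlevel sets gives a compact $A\subseteq\{\operatorname{osc}\le r+\zeta\}$ with $\operatorname{vol}(A+\tau B)<e^\tau\operatorname{vol}(A)$.

Tile $H_K$ by lattice translates of a small cube $Q$. Let $A^\circ$ and $B^\circ$ index the cubes meeting $A$ and $Q+\tau B$, respectively. As the cubes shrink, $A^\circ+B^\circ+Q$ lies in arbitrarily small neighborhoods of $A+\tau B$. So $|A^\circ+B^\circ|\le e^\tau|A^\circ|$ for a fine enough lattice.

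Take $X^\circ\subseteq A^\circ$ from Fact A.2. Since $Q+\tau B\subseteq B^\circ+Q$, we have $\operatorname{vol}(X^\circ+Q+j\tau B)\le e^{j\tau}\operatorname{vol}(X^\circ+Q)$ for every $j$. Let $X$ be the union of the images of $X^\circ+Q$ under cyclic shifts and reversal. Then
$$X\subseteq\{\operatorname{osc}\le r+2\zeta\},\qquad\operatorname{vol}(X+zB)\le2Ke^{z+1}\operatorname{vol}(X)\quad(z\ge0).\tag{7}$$

**The splitting law.** Let $d(y)=\inf\{z\ge0:y\in X+zB\}$, and take the density proportional to $e^{-(1+\zeta)d}$. We have $h_B(\nabla d)\le1$ almost everywhere, which is the gradient condition in (1) for the profile $(1+\zeta)s$. By (7), the density is normalizable and
$$\mathbb E e^{\zeta d/2}\le(1+\zeta/2)\int_0^\infty e^{-(1+\zeta/2)z}\,2Ke^{z+1}\,dz=O(K/\zeta).$$
Since $\operatorname{osc}\le r+2\zeta+d/\Delta$ and $\kappa\le\zeta\Delta/2$, the moment in (1) is $O(K/\zeta)=o(K^2)$.

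Finally, convolve $d$ with a smooth radial kernel of tiny support. This bounds the Hessian, preserves the symmetries and the gradient condition, and changes the density by at most a factor $2$. This gives (a). ∎

Call $(r,s)$ *feasible* if (a) holds. For every other pair, fix a family $(F^a)$ from (b).

**Step 1: compact support.** Multiply $f$ by $\chi(\operatorname{osc})$, where
$$\chi(z)=\big(\min\{1,e^{-\zeta L^2(z-1)}\}-e^{-\zeta^2L^2}\big)_+.$$
This function vanishes for $z\ge1+\zeta$ and satisfies $|\chi'|\le\zeta L^2(\chi+e^{-\zeta^2L^2})$. The function $\operatorname{osc}$ is $1$-Lipschitz in each coordinate, and $e^{-\zeta^2L^2}$ is smaller than every power of $N$. After normalizing and rescaling, we obtain a Lipschitz probability density $p$, supported in $\{\operatorname{osc}\le1\}$, with
$$\sum_i\int(|\partial_ip|-hp)_+\le N^{1-\theta+o(1)},\qquad h=(c+o(1))L^2.\tag{8}$$

**Step 2: a tree with one label per level.** Fix $\xi$ with $\operatorname{osc}(\xi)\le1$, and let $Z_u=\xi_1+\dots+\xi_u$. The *width* and *midrange* of an interval of indices are the difference and the average of the extremes of $Z$ on it. Put $M=\lceil L^{20}\rceil$. All ties below are broken by fixed rules.

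At level $0$, each index $u$ is a surviving *unit* with *value* $Z_u$, and we set $w_0=0$.

To form level $l$, cut the surviving units of level $l-1$ into consecutive *blocks* of $2K$ units. Cut the blocks into consecutive runs of $M^2$, which are the units of level $l$. Discard remainders, and identify blocks and units with the intervals they span.

The members of a block are called, in order, probe $1$, target $1$, …, probe $K$, target $K$. If the probes have values $\pi_1,\dots,\pi_K$, the block has the vector
$$y=(\pi_2-\pi_1,\dots,\pi_K-\pi_{K-1},\pi_1-\pi_K)\in H_K.$$

In each new unit, sample $M$ blocks uniformly with replacement. The sampled positions are drawn in advance for each level and unit number, independently of $\xi$. The other blocks are *live*.

The unit's value is the midrange of its widest sampled block. Let $w$ be that block's width, rounded down to a multiple of $\zeta$, and let $r=w-w_{l-1}+\zeta$. Each probe value is the midrange of a subinterval of width at least $w_{l-1}$. Hence $r>0$, and every sampled block has $\operatorname{osc}(y)=\max\pi-\min\pi\le r$.

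Next we assign the unit a profile $s$ and maps $U^a$. Start from $s\equiv\Delta$ and $U^a\equiv\mathbf u$. Let bars denote averages over the sample. While $(r,s)$ is infeasible, (5) gives
$$\sum_a\sigma\,\overline{\operatorname{Div}F^a}/s_a\ge(1-O(\zeta))\sum_a(\bar\mu^a+\zeta).$$
Choose an $a$ whose own terms satisfy this inequality. Replace $U^a$ by $(F^a+\zeta\mathbf u)/(\bar\mu^a+\zeta)$, and increase $s_a$ by $\Delta$.

Such a step requires $s_a\le2L^3/\zeta$. The process therefore stops at a feasible pair with $s\le L^4$. At that point, for every $a$,
$$\overline{\textstyle\sum_jU^a_j}=1,\qquad\sigma\,\overline{\operatorname{Div}U^a}\ge(1-O(\zeta))(s_a-\Delta),\tag{9}$$
and everywhere on $H_K$,
$$0\le U_j^a\le2K^{t-1}/\zeta,\qquad\sum_jU_j^a\le2/\zeta,\qquad\sum_j|D_jU^a_j|\le L^4.\tag{10}$$

There are at most $L^{6m+1}$ possible labels $(w,s)$. Keep only the units with the most common label, which we call $(w_l,s_l)$. By the choice of $K$, at least $N^{1-l/m}$ units survive at level $l$. The first survivor at level $m$ is the root.

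With $r_l=w_l-w_{l-1}+\zeta$, every pair $(r_l,s_l)$ is feasible and $\sum_lr_l\le1+m\zeta$. Let $v$ be the quantity (2) for these profiles, attained at $(\sigma,t_1,\dots,t_m)$. It remains to show that $v\le(c+o(1))L^2$ for some $\xi$ and some choice of samples.

**Step 3: the test.** Call an index $i$ *reachable* if one can descend to it from the root, always choosing a live block and a target in it. If the descent uses the block vector $y_l$ and target $j_l$ at level $l$, put
$$q_i=\prod_{l=1}^mM^{-2}\,U^{(\sigma,t_l)}_{j_l}(y_l),$$
using the maps of the units visited. Put $q_i=0$ for all other indices. By (10),
$$q_i\le K^{\sum_lt_l-m}\le N^{\theta-1-1/m+o(1)}.\tag{11}$$

Suppose $i$ is reachable, and vary $\xi_i$. Every choice at level $l$ is made from lower-level choices and from differences of $Z$ within sampled blocks. No sampled block contains $i$. By induction on $l$, the units, labels and maps are unchanged, and so are $\sigma$ and the $t_l$. Meanwhile $y_l$ moves in the direction $e_{j_l}-e_K$.

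Thus on each line parallel to $e_i$ within $\{\operatorname{osc}\le1\}$, the function $\sigma q_i$ is either identically zero or given by one $C^1$ formula. We may therefore integrate by parts. For fixed samples, (8) and (11) give
$$\int p\sum_i\sigma\,\partial_iq_i\le\sum_i\int q_i|\partial_ip|\le h\int p\sum_iq_i+o(1).\tag{12}$$

**Step 4: the samples represent the live blocks.** Fix $\xi$. The samples at a level are independent of the blocks at that level. Only $L^{O(1)}$ functions $\mu^a$ and $L^{-3}\operatorname{Div}F^a$ can occur, and each is bounded by $1$. By Hoeffding's inequality and a union bound, with probability at least $1-1/N$ all their sample means, in all units, are within $L^{-8}$ of their means over the unit's blocks. Omitting the sampled blocks changes such a mean by at most $1/M$.

On this event, (9) gives, in every unit,
$$M^{-2}\sum_{\text{live}}\sum_jU_j^a=1+O(L^{-7}),\qquad M^{-2}\sum_{\text{live}}\sigma\operatorname{Div}U^a\ge(1-O(\zeta))(s_a-\Delta)-1.$$
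Hence the total weight of the descents from any unit to any lower level is $1+O(L^{-7})$.

Expand $\partial_iq_i$ by the product rule. In the term for level $l$, replacing the weight below each target by $1$ costs $O(L^{-3})$, by (10). Therefore
$$\sum_iq_i=1+O(L^{-7}),\qquad\sum_i\sigma\,\partial_iq_i\ge(1-O(\zeta))(v-m\Delta)-O(1).$$
Off the event, $v$ and both sums are $L^{O(1)}$ in absolute value.

Averaging (12) over the samples now gives $\mathbb Ev\le(c+o(1))L^2$. Choose an outcome with $v\le\mathbb Ev$. The splitting laws of its $m$ feasible pairs form a design with radius at most $1+3m\zeta$ and cost $(1+\zeta)v$. ∎

### A.2 Analysis of the cascade

*Proof of Proposition 3.5.* Cyclic invariance on $H_K$ gives $\mathbb EY=0$. Reversal negates $\operatorname{mid}(Y)$, so $\mathbb E\operatorname{mid}(Y)=0$. Hence the noise is centered.

The recursion gives $\operatorname{Var}X_\star=O(b^2)$. A dyadic interval $I$ is a union of at most $K$ siblings, so its variance $V_I$ before correction is $O(b^2)$. Each $V_I$ can be computed in constant time from the parent's variance and the covariance of $P$.

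Let $V=3\max_IV_I$. We construct centered Gaussians $G_0,\dots,G_{K^{km}}$, each of variance $V/2$, with $\operatorname{Cov}(G_u,G_{u'})=V_I/2$ for every dyadic $I=(u,u']$. Draw the two ends first. Then draw each midpoint conditionally on its two endpoints. The prescribed $3\times3$ covariance matrix is diagonally dominant, so this is possible.

Add $G_u-G_{u-1}$ to leaf $u$. This adds variance $V-V_I$ on $I$, as required. The tree has at most $K^mn$ leaves, so the running time is $O(n)$. ∎

*Proof of Theorem 3.6.* Let $x_\star$ be the count at node $\star$. The output is a post-processing of $x_\varnothing+X_\varnothing$ and of the pairs
$$\Big(b^{-1}(x_{\star j}-x_\star/K)_j+Y,\ \operatorname{mid}(Y)+T\Big),$$
one for each internal node.

Compare $x$ with $x-\sigma e_i$. Only the root count and the $km$ pairs on the path to $i$ change in law. If the path takes child $j$, the first component of the pair contributes $\sigma\partial_j\Phi(Y)/b+O(b^{-2})$ to the log-likelihood ratio $\ell$. Given the first component, the center of the second moves by at most $1/b$, so the second contributes at most $4\kappa/b$. For large $n$,
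$$\ell\le(S+4\kappa km+k)/b,\qquad S=\sum_{\text{path}}\sigma\,\partial_j\Phi(Y).\tag{13}$$

We next bound the profiles by parallel lines. For $\beta\ge0$ let $\alpha_l=\max_t(s_l^\sigma(t)-\beta t)$, with maximizer $t_l$. For large $\beta$, $\sum_lt_l=1$. Decrease $\beta$ toward $0$, updating the maximizers one at a time. Each update changes their sum by less than $1$. Stop at $\beta=0$, or just before the sum would exceed $m\theta-1$. In either case (2) gives
$$\sum_l\alpha_l+\beta(m\theta-2)\le v.$$
Since $\alpha_l\ge-\beta/m$, it follows that $\beta\le v/(m\theta-3)$.

By (1), fewer than $K^{1-t}$ coordinates of $\sigma\nabla\Phi(y)$ exceed $s_l^\sigma(t)$. Cyclic invariance and rounding $t$ up to the grid give, for all real $t\ge0$,
$$\mathbb P\big[\sigma\partial_j\Phi(Y)>\alpha_l+\beta(t+1/m)\big]\le K^{-t}.$$
Thus $S$ is stochastically dominated by $k(\sum_l\alpha_l+\beta)+\beta\Gamma/\ln K$, where $\Gamma$ is a sum of $km$ independent standard exponentials.

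Apply $\mathbb P[\Gamma>kmz]\le(ze^{1-z})^{km}$ with $z=(\theta+2/m)\ln K$. For large $K$, except with probability $n^{-\theta-1/m}$,
$$S\le k\Big(\sum_l\alpha_l+\beta(m\theta+3)\Big)\le k(v+5\beta).$$
In that case $\ell\le\varepsilon$, by (4) and (13).

Always $S\le k\sum_ls^\sigma_l(1)\le k(\sum_l\alpha_l+\beta m)$. If $\theta=1$, this gives $\ell\le\varepsilon$ surely. In general it gives $\ell\le O(\varepsilon)$, so the required $\delta$ is $\mathbb E(1-e^{\varepsilon-\ell})_+=O(\varepsilon n^{-\theta-1/m})$. ∎

*Proof of Lemma 3.7.* The contribution of a node to the prefix sums is the linear interpolation of $bP_0,\dots,bP_K$ over its cells, and zero elsewhere. A range error is therefore a sum of $O(k)$ independent centered terms, each of variance $O(b^2)$.

At each node, $2\max_j|P_j|\le\operatorname{osc}(Y)+2|T|$. By (1), $\mathbb E e^{\kappa(\operatorname{osc}(Y)+2|T|-r_l)}\le K^2$. Multiply these moments along a path and sum over the at most $K^{km}$ paths. Jensen's inequality gives
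$$\mathbb E\max_{\text{paths}}\sum(\operatorname{osc}(Y)+2|T|)\le k\bar r+3km\ln K/\kappa.$$
The root noise adds $O(b)$, and the correction adds $O(\mathbb E\max_u|G_u|)=O(b\sqrt{\ln n})$. ∎

### A.3 Proof of Theorem 3.8

By increasing $\delta$ we may assume $\theta\le1$. Suppose that along a subsequence some mechanism has error at most $R=c\ln^2n/\varepsilon$, with $c>0$. We construct functions satisfying (3) with constant $c+o(1)$. Put $\zeta=(\ln n)^{-1/8}$ and $R'=(1+\zeta)R$.

**Random data.** Let $A=\lceil\ln^2n/\varepsilon\rceil$. Draw the counts independently from $\{0,\dots,2A\}$, with probabilities proportional to $e^{-\zeta\varepsilon|x_i-A|}$. Each endpoint has probability at most $\varepsilon/n$.

Let $E=\mathcal M(x)-Wx$, so that $E\pm We_i=\mathcal M(x)-W(x\mp e_i)$. Apply privacy and then shift the prior. For every event $B$,
$$\mathbb P[E\pm We_i\in B]\le e^{\varepsilon'}\mathbb P[E\in B]+\delta',\qquad\varepsilon'=(1+\zeta)\varepsilon,\quad\delta'=\delta+\varepsilon/n.\tag{14}$$
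Markov's inequality gives $\mathbb P[\|E\|_\infty\le R']\ge\zeta/2$.

**Consistent noise.** We claim that for some $N=\Theta(n)$ there is a measure $\nu$ on $\mathbb R^N$, of mass at most $1$, with $\nu\{\operatorname{osc}\le R'\}\ge\zeta/8$ and
$$\sum_{l=1}^N\big(\nu(B_l\pm e_l)-e^{\varepsilon'}\nu(B_l)\big)\le n\delta'\tag{15}$$
for either sign and all events $B_1,\dots,B_N$.

Let $n_0=\lfloor n/2\rfloor$. For $1\le i,j\le n_0$, let $E_{ij}$ be the error on the range $[n_0+1-i,n_0+j]$. The shifts in (14) add $\pm1$ to a final segment of rows or of columns of this matrix. Call a row *wide* if its largest and smallest entries differ by more than $R'$.

Suppose some fixed row fails to be wide with probability at least $\zeta/8$. Let $\nu$ be the law of its successive differences. The column shifts give (15).

Otherwise, with probability at least $1-\zeta/4$ there are at least $N+1=\lceil n_0/2\rceil$ wide rows. On this event, take the successive differences of the midranges of the first $N+1$ wide rows. Let $\nu$ be their law restricted to the event. When $\|E\|_\infty\le R'$, these midranges lie in $[-R'/2,R'/2]$, so $\nu\{\operatorname{osc}\le R'\}\ge\zeta/4$.

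Row shifts preserve the set of wide rows, and the shift starting at the $(l+1)$st wide row changes only difference $l$. For each row $i$, apply (14) to the shift starting at $i$ and to the following event: there are at least $N+1$ wide rows, and for some $l\in\{1,\dots,N\}$, row $i$ is the $(l+1)$st of them and the difference vector lies in $B_l$. Summing over $i$ gives (15).

**Smoothing.** Convolve $\nu$ with the Gaussian of Fact A.1 for $a=\zeta R/2$, and call the resulting density $f$. Convolution preserves (15), and $f$ gives mass at least $\zeta/16$ to $\{\operatorname{osc}\le(1+2\zeta)R\}$.

The Gaussian's precision has diagonal entries $O(\varepsilon^2\ln^{-3/4}n)\le2\zeta\varepsilon$. Mixtures of log-convex functions are log-convex, so $t\mapsto\ln f(z+te_l)+\zeta\varepsilon t^2$ is convex. Hence $f(z\pm e_l)\ge f(z)\exp(\pm\partial_l\ln f(z)-\zeta\varepsilon)$, which implies
$$\big(\pm\partial_lf(z)-(1+2\zeta)\varepsilon f(z)\big)_+\le\big(f(z\pm e_l)-e^{\varepsilon'}f(z)\big)_+.$$
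By (15), $\sum_l\int(|\partial_lf|-(1+2\zeta)\varepsilon f)_+\le2n\delta'$. Rescaling space by $(1+2\zeta)R$ yields (3) with constant $(1+o(1))c$. Therefore $c\ge c(\theta)$. ∎

### A.4 Proofs of Theorem 3.9 and Corollary 3.11

**Lemma A.4.** For $0<\theta\le1$, $c(\theta)<\frac4\pi\sqrt\theta$.

*Proof.* We perturb a Gaussian Fourier series so that the product of error and privacy loss decreases to first order.

Let $N+1$ be a power of two and $L=\ln N$. For $1\le k<N/2$ put $a_k^2=1/(N\sin(\pi k/N))$. Then $1/(\pi k)\le a_k^2\le1/(2k)$ and $\sum_ka_k^2=L/\pi+O(1)$. Identify $\mathbb C$ with $\mathbb R^2$. For $g_0\in\mathbb R$ and $g\in\mathbb C^{(N-1)/2}$, define
$$\omega_k(u)=a_ke^{-2\pi\mathrm iku/N},\qquad Z(u)=\langle g,\omega(u)\rangle,\qquad\xi_u=Z(u)-Z(u-1)+g_0/N.$$
The map $(g_0,g)\mapsto\xi$ is a linear bijection. By Fourier inversion, adding $e_j$ to $\xi$ amounts to adding $1$ to $g_0$ and $-\mathrm i\,\omega(j-\frac12)$ to $g$.

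**The coefficients.** Let $\phi$ be smooth, even and compactly supported. Let $z$ have density proportional to $e^{-z^2/2-\tau\phi(z)}$. For a standard normal $G$, put
$$A(t)=\mathbb E[\phi(G)-\phi(G+t)],\qquad\tilde A(t)=A(t)-tA'(t).$$
Completing the square gives, for $|t|\le2$,
$$\ln\mathbb Ee^{tz}=\tfrac{t^2}2+\tau A(t)+O(\tau^2t^2),\qquad\ln\mathbb Ee^{t(z+\tau\phi'(z))}=\tfrac{t^2}2+\tau\tilde A(t)+O(\tau^2t^2).\tag{16}$$
The remainders carry the factor $t^2$ because both functions are smooth, even in $t$, and zero at $t=0$.

Take $g_0$ standard normal. Treat the bands $M\le k<2M$, for $M=1,2,4,\dots$, independently. In each band, apply the unitary discrete Fourier transform to a vector in $\mathbb C^M$ whose real coordinates are independent copies of $z$. Multiply entry $k$ by $e^{\mathrm i(\varphi+k\psi)}$, where $\varphi,\psi$ are independent uniform angles. This defines $g$ on the band.

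Express the band's part of $\omega(u)$ in the coordinates of the copies of $z$, and call it $\gamma\in\mathbb R^{2M}$. The random angles make its law independent of $u$, and the same law arises from $-\mathrm i\,\omega(j-\frac12)$. Also $|\gamma|^2\le1/2$.

Each complex entry of $\gamma$ is $M^{-1/2}$ times a sum of the $a_k$ with phases linear in $k$. With probability $1/2$, the slope for one entry is at most $\pi/(2M)$ in absolute value, so its phases lie in an arc of length $\pi/2$. That entry has modulus at least $1/(2\sqrt\pi)$, so some real coordinate exceeds $1/6$ in absolute value. Therefore
$$\Sigma_d:=\sum_{\text{bands}}\mathbb E\sum_I\gamma_I^d=\Theta(L)\qquad(d=4,6).\tag{17}$$

**The first-order change.** Put $\lambda=\sqrt{2\pi}$ and
$$\Lambda=\sum_{\text{bands}}\mathbb E\sum_IA(\lambda\gamma_I),\qquad\tilde\Lambda=\sum_{\text{bands}}\mathbb E\sum_I\tilde A(\sqrt\theta\lambda\gamma_I).$$
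The inner sums are $O(1)$ in each band.

Let $f$ be the density of $\xi$ and $S_j=-\partial_j\ln f(\xi)$. Given the angles, the corresponding derivative is $g_0+\sum_{\text{bands}}\sum_I\gamma_I(z_I+\tau\phi'(z_I))$, and $S_j$ is its conditional expectation given $\xi$. By (16) and Jensen's inequality,
$$\ln\mathbb Ee^{\pm\lambda Z(u)}\le L+\tau\Lambda+O(\tau^2L+1),\qquad\ln\mathbb Ee^{\pm\sqrt\theta\lambda S_j}\le\theta L+\tau\tilde\Lambda+O(\tau^2L+1).$$
It follows that $\mathbb E\operatorname{osc}(\xi)\le R$ and $\mathbb E(|S_j|-h)_+=O(N^{-\theta})$, where
$$R=\frac2\lambda\big(2L+\tau\Lambda+O(\tau^2L+1)\big),\qquad h=\frac{2\theta L+\tau\tilde\Lambda+O(\tau^2L+1)}{\sqrt\theta\lambda}.$$
Rescale by $(1+1/L)R$ and apply Markov's inequality. This gives (3) with constant
$$\frac4\pi\sqrt\theta\Big(1+\tau\,\frac{\Lambda+\tilde\Lambda/\theta}{2L}+O(\tau^2)+o(1)\Big).\tag{18}$$

If $-\phi$ were the monic Hermite polynomial of degree $d$, we would have $A(t)=t^d$ and
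$$\Lambda+\tilde\Lambda/\theta=\lambda^d\,\Sigma_d\big(1-(d-1)\theta^{d/2-1}\big).$$
The last factor is $1-3\theta$ for $d=4$ and $1-5\theta^2$ for $d=6$. Choose $d$ so that it is nonzero.

Now take $-\phi$ to be a smooth even truncation of this polynomial. As the truncation moves outward, $A\to t^d$ in $C^2[-2,2]$, with $A(0)=A'(0)=0$. The change in $\Lambda+\tilde\Lambda/\theta$ is then an arbitrarily small multiple of $L$. By (17), the coefficient of $\tau$ in (18) has a fixed sign and is bounded away from zero. A small fixed $\tau$ of the opposite sign proves the lemma. ∎

*Proof of Theorem 3.9.* The lower bound is Theorem 3.8.

For the upper bound, replace $\theta$ by $\min\{\theta,1\}$ and take a design from Theorem 3.4. By Theorem 3.6, Algorithm 1 has the stated privacy for large $n$. By (4) and Lemma 3.7,
$$\limsup_{n\to\infty}\frac{\varepsilon\,\mathsf{err}_\infty}{\ln^2n}\le c\Big(1+\frac5{m\theta-3}\Big)+o_{K\to\infty}(1).$$
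Choose $c$ close to $c(\theta)$, then $m$ large, then $K$ large.

The strict upper bound on $c(\theta)$ is Lemma A.4. For positivity, Theorem 1 of [13] gives error $\Omega(\sqrt\theta\ln^2n)$ for prefix sums when $\varepsilon=1$, $\delta=n^{-\theta}$ and $\theta\le1$. ∎

*Proof of Corollary 3.11.* The noise can be drawn before the stream begins, and Lemma 3.7 gives the upper bound with the factor $1/2$.

For the lower bound, encode each count in Theorem 3.8 in unary, using $O(\ln^2n)$ bits. This preserves neighbors and changes $\ln n$ by a factor $1+o(1)$. Differences of prefix estimates answer all ranges with at most twice the error. ∎

### A.5 Proof of Theorem 3.10

Write $L=\ln n$. We repeatedly use the fact that removing an independent centered summand cannot increase the expectation of a convex function.

**Reduction to input noise.** Subtract from the noise its conditional mean given its component orthogonal to the columns of $W$. That component is visible in the output. So we obtain a private input perturbation $x+\xi$, with $\xi$ Gaussian and no larger error. Privacy forces $\xi$ to be nondegenerate.

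Let $\mu^2$ be the largest diagonal entry of its precision. The corresponding privacy loss has law $\mathcal N(\mu^2/2,\mu^2)$. Thus, for every fixed $\eta>0$ and a standard normal $G$,
$$\delta\ge(1-e^{-\eta\varepsilon})\,\mathbb P[\mu G>(1+\eta)\varepsilon].$$
Hence $\mu\le(1+o(1))\varepsilon/\sqrt{2\theta L}$. Conditioning on $\sum_i\xi_i=0$ does not increase the error. It leaves a Gaussian on $H_n$ whose precision has trace at most $n\mu^2$.

**Reduction to stationary noise.** The expected oscillation is convex in the precision. To see this, diagonalize two precisions in a common basis $(v_i)$. The function $d\mapsto\mathbb E\operatorname{osc}(\sum_id_iG_iv_i)$ is convex and is nondecreasing in each $d_i\ge0$, and $p\mapsto p^{-1/2}$ is convex.

We may therefore average the precision over cyclic shifts. Drop the frequency $n/2$ if it is present. Up to an additive constant, the prefix sums then have the law of $\frac{\sqrt L}{\pi\mu}Z(u)$, where
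$$Z(u)=\sum_{1\le k<n/2}\alpha_k\operatorname{Re}(g_ke^{2\pi\mathrm iku/n}),\qquad\sum_k\frac1{k^2\alpha_k^2}\le L.$$
Here the $g_k$ are independent standard Gaussians in $\mathbb R^2$. The constraint follows from the trace bound and $\sin x\le x$. By symmetry, it suffices to prove $\mathbb E\max Z\ge(\sqrt2-o(1))L$.

**Frequency bands.** Fix $m$, and replace $\alpha_k^2$ by $\min\{\alpha_k^2,\sqrt m/k\}$. The constraint becomes $\sum_k(k\alpha_k)^{-2}\le(1+m^{-1/2}+o(1))L$, and $\operatorname{Var}Z(u)\le\sqrt m(L+1)$.

Let $Z_j$ be the part of $Z$ with $(n/2)^{(j-1)/m}\le k<(n/2)^{j/m}$, and let $\sigma_j^2$ be its variance. Cauchy–Schwarz gives $\sigma_j^2\sum_{\text{band }j}(k\alpha_k)^{-2}\ge(L/m-O(1))^2$. Hence $\sigma_j^2=\Omega(L)$ and, by convexity of $x^{-1/2}$,
$$\sum_j\sigma_j\ge(1-o(1))\sqrt{mL/(1+m^{-1/2})}.$$

**Second moment.** Let $A_u$ be the event that $Z_j(u)\ge\sigma_j\sqrt{2L/m}$ for all $j$. It has probability $n^{-1-o(1)}$.

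Let $\rho_j(d)$ be the correlation of $Z_j$ at lag $d$. By Parseval's identity, the average of $\rho_j(d)^2$ over $d$ is at most $\max_{k\in\text{band }j}\alpha_k^2/\sigma_j^2\le n^{-(j-1)/m+o(1)}$. So $|\rho_j(d)|>1/L$ for at most an $n^{-(j-1)/m+o(1)}$ fraction of lags.

Let $j$ be the last band with $|\rho_j(d)|>1/L$, or $0$ if there is none. Each of the first $j$ bands contributes a factor at most $n^{-1/m}$ to $\mathbb P[A_0\cap A_d]$. Each later band contributes $O(n^{-2/m})$, by the tail bound for the sum of its two values. Thus the average of $\mathbb P[A_0\cap A_d]$ over $d$ is at most $n^{-2+1/m+o(1)}$. The second-moment inequality gives $\mathbb P[\bigcup_uA_u]\ge n^{-1/m-o(1)}$.

Gaussian concentration of the maximum now yields
$$\mathbb E\max Z\ge\sqrt{2L/m}\sum_j\sigma_j-\big(\sqrt2\,m^{-1/4}+o(1)\big)L.$$
Letting $n\to\infty$ and then $m\to\infty$ completes the proof. ∎
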